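\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}\,}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ut}{\underline{t}}

\title{A Short Proof of the Risk Bound for Neural Network Drift Estimation from Independent Diffusion Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

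\begin{abstract}
Zhao, Liu and Hoffmann proved a non-asymptotic risk bound for sparse ReLU network estimators of the drift of a diffusion, given $N$ independent paths observed on a time grid. We give a short, self-contained proof of their theorem, under the same assumptions and with the same leading constants. The estimation error is expanded in powers of $1/N$, with coefficients that are bounded functions drawn from finite sets. One inequality for finite sets, with no parameter to tune, is then applied to every coefficient. This replaces the self-normalized martingale inequality, the splitting of the Brownian noise and the entropy integral of the original proof. From stochastic calculus we need only It\^o's isometry and the fact that a stochastic exponential has mean at most one.
\end{abstract}

\section{Introduction}

This paper concerns least-squares estimation of the drift $b:\RR^d\to\RR^d$ in the stochastic differential equation
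\begin{equation}\label{eq:sde}
\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd B_t,\qquad t\in[0,T].
\end{equation}
Here $\sigma$ takes values in the $d\times d$ matrices, and $B$ is a standard Brownian motion in $\RR^d$, independent of $X_0$. Let $(X^{(n)},B^{(n)})$, $1\le n\le N$, be independent copies of $(X,B)$. The data are the values
\[
X^{(n)}_{t_m},\qquad 1\le n\le N,\quad 0\le m\le M,\qquad\text{where } t_m=m\Delta,\quad \Delta=T/M .
\]
The horizon $T$ is fixed, and no relation between $N$ and $\Delta$ is imposed.

\subsection{Literature Review}

Projection and spline estimators of the drift from independent paths were studied by \citet{Comte2020} and \citet{Denis2021}. For sparse ReLU networks, \citet{SchmidtHieber2020} proved an oracle inequality in Gaussian regression, and \citet{Oga2024} proved one for a single long path of a mixing diffusion. The version for independent paths is Theorem~2.1 of \citet{Zhao2025}. It has since been applied to the classification of diffusion paths \citep{Zhao2026}.

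The proof in \citet{Zhao2025} first passes from the test risk to the training risk, by a uniform deviation inequality of \citet[Lemma A.2]{Denis2021}. The training risk is then handled by the method of \citet{Oga2024}. The estimator is written as a point of a net plus a remainder, and four terms are estimated separately:
\begin{enumerate}
\item[(a)] the discretization error of the drift;
\item[(b)] the Brownian noise tested against the net point, by a self-normalized martingale inequality \citep[Lemma 4.9]{Oga2024};
\item[(c)] the noise with $\sigma$ frozen on the grid, tested against the remainder, by an entropy integral that is evaluated through the incomplete gamma function;
\item[(d)] the error made in freezing $\sigma$.
\end{enumerate}
Terms (c) and (d) rest on \citet[Lemmas 4.11 and 4.12]{Oga2024}. The recent extension to L\'evy-driven equations by \citet{Noguchi2026} keeps this method for the drift and Brownian terms, and treats the jumps by an exponential supermartingale and $\psi_1$-chaining.

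Our argument draws on two other sources. The first is the offset method of \citet{Rakhlin2014} and \citet{Liang2015}, in which a quadratic term is subtracted from the noise before a maximum is taken. Its closest use to ours is by \citet{Ziemann2022}, who prove a finite-class offset bound for conditionally sub-Gaussian noise in discrete time and combine it with an entropy integral. The second is the chaining of Kolmogorov and Dudley, in the form where the links are rescaled so that a set lies in the convex hull of a sequence (see \citealp{Talagrand2005}).

\subsection{Contribution and Organization of This Paper}

Fix $i\in\{1,\dots,d\}$ and put $K=[0,1]^d$. The function to be estimated is
\[
f_0\coloneqq b^i\,\mathbf 1_K .
\]
Our contribution is a simpler proof of the theorem of \citet{Zhao2025}, in which one estimate does the work of (a)--(d). For a network estimator $\hat f$ we write
\begin{equation}\label{eq:series}
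\hat f-f_0=h_0+\frac{h_1}{N}+\frac{h_2}{N^2}+\cdots,
\end{equation}
where each $h_k$ is bounded by the same constant and ranges over a finite set whose log-cardinality is linear in $k$. A stochastic exponential shows that, in expectation, the residuals tested against $h_k$ are at most a quarter of the squared empirical norm of $h_k$, plus a small remainder. For $k=0$ this quarter is absorbed by the least-squares criterion. For $k\ge1$ it need not be absorbed or optimized, because it comes multiplied by $N^{-k}$.

Thus all that is left of chaining is the sum $\sum_k(2k+1)2^{-k}=6$. No sub-Gaussian increments are needed, so the noise is never split, although $\sigma$ may be unbounded. The uniform deviation inequality is replaced by the classical lower-tail argument based on $e^{-x}\le1-x/2$, applied to $h_0$ alone. From the earlier proof we keep the expansion of the square loss and two routine facts, an increment bound and a count of rounded networks. Both facts are proved below.

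Section~\ref{sec:setting} gives the definitions and states the result (Theorem~\ref{thm:main}). Section~\ref{sec:proof} contains the complete proof.

\subsection{Notations}

We use $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\#$ for cardinality. The $i$-th row of $\sigma$ is $\sigma^i$. The symbol $\sum_{n,m}$ stands for a sum over $1\le n\le N$ and $0\le m\le M-1$. For $t\in[t_m,t_{m+1})$ we put $\ut=t_m$. Let $\mu$ be the average of the laws of $X_{t_0},\dots,X_{t_{M-1}}$. For a Borel function $h$ on $\RR^d$, set
\[
\|h\|_\infty=\sup_{x\in K}|h(x)|,\qquad
\|h\|_\mu^2=\int h^2\,\dd\mu,\qquad
\|h\|_N^2=\frac1{NM}\sum_{n,m}h\big(X^{(n)}_{t_m}\big)^2 .
\]
If $h$ is deterministic, then $\EE\|h\|_N^2=\|h\|_\mu^2$.

\section{Mathematical Setting and Main Result}\label{sec:setting}

The network class, the losses and the assumptions in this section are those of \citet{Zhao2025}.

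\subsection{Neural Network Class for Estimation}

A ReLU network with $L$ hidden layers and widths $\mathbf p=(d,p_1,\dots,p_L,1)$ is a function $g(x)=W_La_L$, where
\[
a_0=x,\qquad a_j=(W_{j-1}a_{j-1}-\mathbf v_j)_+\in\RR^{p_j},\quad 1\le j\le L,
\]
and the positive part is taken in each coordinate. Its parameters are the entries of the weight matrices $W_0,\dots,W_L$ and of the shift vectors $\mathbf v_1,\dots,\mathbf v_L$. The class $\calF=\calF(L,\mathbf p,s,F)$ consists of the functions $g\mathbf 1_K$ for which all parameters lie in $[-1,1]$, at most $s$ of them are nonzero, and $\|g\|_\infty\le F$.

\subsection{Estimator and Loss Functions}

The responses and the training loss are
\[
Y^{(n)}_{t_m}\coloneqq\frac{X^{(n),i}_{t_{m+1}}-X^{(n),i}_{t_m}}{\Delta},
\qquad
\calQ(f)\coloneqq\frac1{NM}\sum_{n,m}\Big(Y^{(n)}_{t_m}-f\big(X^{(n)}_{t_m}\big)\Big)^2 .
\]
An estimator $\hat f$ is an $\calF$-valued measurable function of the data, and possibly of an independent random seed. It need not minimize $\calQ$. Its optimization error is
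\[
\Psi^{\calF}(\hat f)\coloneqq\EE\Big[\calQ(\hat f)-\inf_{f\in\calF}\calQ(f)\Big].
\]
Its risk is computed along a path $X$ independent of the data and the seed:
\[
\calR(\hat f,f_0)\coloneqq\EE\bigg[\frac1M\sum_{m=0}^{M-1}(\hat f-f_0)(X_{t_m})^2\bigg]=\EE\|\hat f-f_0\|_\mu^2 .
\]

\subsection{Assumptions and Main Result}

\begin{assumption}\label{assum:lip}
$\EE|X_0|^2<\infty$, and $b$ and $\sigma$ are Lipschitz on $\RR^d$ with constants $L_b$ and $L_\sigma$.
\end{assumption}

Equation \eqref{eq:sde} then has a unique strong solution, and $\sup_{t\le T}\EE|X_t|^2<\infty$. Put $C_b=\sup_K|b|$ and $C_\sigma=\sup_K|\sigma|$.

\begin{assumption}\label{assum:par}
The parameters satisfy $N,s\ge2$, $L\ge1$, $\Delta\le1$, $C_\sigma>0$ and $F\ge\max(C_b,1)$.
\end{assumption}

\begin{thm}[\citealp{Zhao2025}]\label{thm:main}
Under Assumptions~\ref{assum:lip} and~\ref{assum:par}, every estimator $\hat f$ satisfies
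\[
\calR(\hat f,f_0)\le4\Psi^{\calF}(\hat f)+6\inf_{f\in\calF}\calR(f,f_0)
+\mathfrak CF^2\Big(\Delta+\frac{s(L\log s+\log d+\log N)}{N}\Big),
\]
where $\mathfrak C$ depends only on $C_b,C_\sigma,L_b,L_\sigma$ and $T$.
\end{thm}

\begin{rem}
The original statement has the further positive term $s\log(4F)/N$ in the parentheses, so it follows from this one. The proof gives $\mathfrak C=9(44+56c)$, where
\begin{equation}\label{eq:constants}
c=\Big(2L_b^2+\frac{L_\sigma^2}{2C_\sigma^2}\Big)C_\star+\frac{8C_\sigma^2}{T},
\qquad
C_\star=4(C_b^2+C_\sigma^2)\,e^{4(L_b^2+L_\sigma^2)} .
\end{equation}
\end{rem}

As in the single-path result of \citet{Oga2024}, the factors $4$ and $6$ can be brought arbitrarily close to one. This is a by-product of the proof.

\begin{cor}\label{cor:eps}
For every $\varepsilon\in(0,1)$, Theorem~\ref{thm:main} holds with $\frac{1+\varepsilon}{1-\varepsilon}$ and $\frac{(1+\varepsilon)^2}{1-\varepsilon}$ in place of $4$ and $6$, and with $\mathfrak C$ depending also on $\varepsilon$.
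\end{cor}

\section{Proof of the Main Result}\label{sec:proof}

Assumptions~\ref{assum:lip} and~\ref{assum:par} are in force from now on. Let $\calB$ be the set of Borel functions $h$ with $|h|\le2F\mathbf 1_K$, so that $f-f_0\in\calB$ for every $f\in\calF$. Define the linear functional
\[
Z(h)\coloneqq\frac1{NM}\sum_{n,m}h\big(X^{(n)}_{t_m}\big)\Big(Y^{(n)}_{t_m}-b^i\big(X^{(n)}_{t_m}\big)\Big).
\]
Since $f_0=b^i$ on $K$, expanding the square gives
\begin{equation}\label{eq:square}
\calQ(f)-\calQ(f_0)=\|f-f_0\|_N^2-2Z(f-f_0),\qquad f\in\calF .
\end{equation}
We first treat random functions with finitely many possible values (Proposition~\ref{prop:finite}). We then construct the series \eqref{eq:series} (Proposition~\ref{prop:series}) and obtain the theorem by summing over its terms.

\subsection{Upper Bounds over a Finite Set}

\begin{prop}\label{prop:finite}
Let $\calH\subset\calB$ be a finite deterministic set, and let $h$ be any random element of $\calH$. With $c$ as in \eqref{eq:constants},
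\begin{align}
\EE Z(h)&\le\frac14\,\EE\|h\|_N^2+cF^2\Big(\Delta+\frac{\log\#\calH}{N}\Big),\label{eq:noise}\\
\EE\|h\|_\mu^2&\le2\,\EE\|h\|_N^2+8F^2\,\frac{\log\#\calH}{N}.\label{eq:norm}
\end{align}
\end{prop}

We need two standard lemmas. The second is the increment bound of \citet[Lemma 4.6]{Oga2024}.

\begin{lem}\label{lem:jensen}
Let $U(g)$, $g\in\calH$, be integrable random variables with $\EE e^{U(g)}\le1$. Then $\EE U(h)\le\log\#\calH$ for every random element $h$ of $\calH$.
\end{lem}

\begin{proof}
By Jensen's inequality, $e^{\EE U(h)}\le\EE e^{U(h)}\le\sum_{g\in\calH}\EE e^{U(g)}\le\#\calH$.
\end{proof}

\begin{lem}\label{lem:increment}
Let $D_t\coloneqq\mathbf 1_K(X_{\ut})\,|X_t-X_{\ut}|$. Then $\EE D_t^2\le C_\star\Delta$ for $0\le t<T$.
\end{lem}

\begin{proof}
If $X_{\ut}\in K$ and $\ut\le u\le t$, then $|b(X_u)|\le C_b+L_bD_u$ and $|\sigma(X_u)|\le C_\sigma+L_\sigma D_u$. As $\Delta\le1$, the Cauchy--Schwarz inequality and It\^o's isometry give
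\begin{align*}
\EE D_t^2&\le2\int_{\ut}^t\EE\Big[\mathbf 1_K(X_{\ut})\big(|b(X_u)|^2+|\sigma(X_u)|^2\big)\Big]\dd u\\
&\le4(C_b^2+C_\sigma^2)\Delta+4(L_b^2+L_\sigma^2)\int_{\ut}^t\EE D_u^2\,\dd u .
\end{align*}
Gronwall's lemma concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Fix a deterministic $g\in\calH$. Write $g^{(n)}_t=g(X^{(n)}_{\ut})$, and let $D^{(n)}$ be the process of Lemma~\ref{lem:increment} for the $n$-th path. Put $\lambda=1/(8C_\sigma^2)$ and
\[
U(g)\coloneqq\sum_{n=1}^N\bigg(\lambda\int_0^Tg^{(n)}_t\sigma^i\big(X^{(n)}_t\big)\,\dd B^{(n)}_t
-\frac{\lambda^2}{2}\int_0^T\big|g^{(n)}_t\sigma^i\big(X^{(n)}_t\big)\big|^2\,\dd t\bigg).
\]
This variable is integrable, since $g$ is bounded and $\sigma$ has linear growth. As the $B^{(n)}$ are independent, $e^{U(g)}$ is the terminal value of a stochastic exponential. That process is a nonnegative local martingale started at $1$, so $\EE e^{U(g)}\le1$.

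By \eqref{eq:sde} and $T=M\Delta$,
\[
NT\,Z(g)=\frac{U(g)}{\lambda}+\sum_{n=1}^N\int_0^T\Big[g^{(n)}_t\Big(b^i\big(X^{(n)}_t\big)-b^i\big(X^{(n)}_{\ut}\big)\Big)
+\frac\lambda2\big|g^{(n)}_t\sigma^i\big(X^{(n)}_t\big)\big|^2\Big]\dd t .
\]
Drop the superscript $(n)$ for one line. Since $|g|\le2F\mathbf 1_K$ and $xy\le x^2/8+2y^2$, the integrand is at most
\[
|g_t|L_bD_t+\lambda g_t^2\big(C_\sigma^2+L_\sigma^2D_t^2\big)
\le\tfrac14g_t^2+\big(2L_b^2+4\lambda F^2L_\sigma^2\big)D_t^2 .
\]
Hence, almost surely, for all $g$ in the finite set $\calH$,
\[
Z(g)\le\frac14\|g\|_N^2+\frac{U(g)}{\lambda NT}
+\frac{2L_b^2+4\lambda F^2L_\sigma^2}{NT}\sum_{n=1}^N\int_0^T\big(D^{(n)}_t\big)^2\,\dd t .
\]
We may therefore evaluate this inequality at the random index $g=h$. Taking expectations and using Lemmas~\ref{lem:jensen} and~\ref{lem:increment}, with $F\ge1$, gives \eqref{eq:noise}.

For \eqref{eq:norm}, fix $g\in\calH$ again. The variables $\xi_n=(4F^2M)^{-1}\sum_{m=0}^{M-1}g(X^{(n)}_{t_m})^2$ are i.i.d.\ in $[0,1]$, and $e^{-x}\le1-x/2$ on that interval. Thus $\EE e^{-\xi_n}\le e^{-\EE\xi_n/2}$, and by independence Lemma~\ref{lem:jensen} applies to
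\[
U'(g)\coloneqq\sum_{n=1}^N\Big(\tfrac12\EE\xi_n-\xi_n\Big)=\frac{N}{8F^2}\big(\|g\|_\mu^2-2\|g\|_N^2\big).\qedhere
\]
\end{proof}

\subsection{Expansion of $\hat f-f_0$}

Set $\kappa\coloneqq s(9L\log s+\log d+\log N)$, and note that $\kappa\ge1$.

\begin{prop}\label{prop:series}
There are deterministic sets $\calH_k\subset\calB$ with $\log\#\calH_k\le(2k+1)\kappa$, and random elements $h_k$ of $\calH_k$, $k\ge0$, such that
\[
\hat f-f_0=\sum_{k\ge0}N^{-k}h_k
\qquad\text{and}\qquad
\|\hat f-f_0-h_0\|_\infty\le\frac1N .
\]
\end{prop}

The networks enter only through the next lemma. It is the usual covering bound \citep{SchmidtHieber2020,Oga2024}, with its usual proof by rounding.

\begin{lem}\label{lem:net}
For each $k\ge1$ there is a set $\calG_k$ of at most $e^{k\kappa}$ functions $g$, continuous on $K$ and with $|g|\le F\mathbf 1_K$, such that every $f\in\calF$ satisfies $\|f-g\|_\infty\le N^{-k}$ for some $g\in\calG_k$.
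\end{lem}

\begin{proof}
In each hidden layer, at most $s$ units have a nonzero outgoing weight. After deleting the other units and padding with zeros, we may assume that every hidden width equals $s$. There are then at most $(2L+1)ds^2\le ds^{4L}$ parameters. Round each of them toward zero to a multiple of $\eta=s^{-3L}N^{-k}$. A rounded parameter has at most $3/\eta\le s^{5L}N^k$ possible values. A rounded network is specified by $s$ positions and their values, so there are at most $(ds^{9L}N^k)^s\le e^{k\kappa}$ of them.

Fix an input in $K$, and count the input as layer $0$ and the output as layer $L+1$. Each unit uses at most $s$ nonzero parameters, so the units of layer $j$ are bounded by $s^j$ in both networks. Rounding preserves zeros, so the largest discrepancy $e_j$ in layer $j$ satisfies $e_0=0$ and $e_j\le s(e_{j-1}+\eta s^{j-1})$. Hence $e_{L+1}\le(L+1)s^{L+1}\eta\le N^{-k}$. To obtain $\calG_k$, clip the rounded networks to $[-F,F]$, which does not increase this error, and multiply them by $\mathbf 1_K$.
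\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:series}]
For $k\ge1$, let $f_k$ be the first element of $\calG_k$, in a fixed order, with $\|\hat f-f_k\|_\infty\le N^{-k}$. Start this sequence with the target $f_0$, and put
\[
h_k\coloneqq N^k(f_{k+1}-f_k),\qquad k\ge0 .
\]
The series telescopes to $\hat f-f_0$, and $\hat f-f_0-h_0=\hat f-f_1$. We have $\|h_0\|_\infty\le2F$, and $\|h_k\|_\infty\le N^{-1}+1\le2F$ for $k\ge1$. Finally, $h_k$ is determined by the pair $(f_k,f_{k+1})$, which has at most $e^{(2k+1)\kappa}$ possible values.
\end{proof}

\subsection{Upper Bound of $\calR(\hat f,f_0)$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write
\[
\hat h=\hat f-f_0,\qquad A=\EE\|h_0\|_N^2,\qquad \rho=F^2\Big(\Delta+\frac\kappa N\Big)\ge\frac{F^2}{N}.
\]
By Proposition~\ref{prop:series}, we have everywhere
\begin{equation}\label{eq:close}
|\hat h^2-h_0^2|\le4F/N\le4\rho .
\end{equation}

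All the $|Z(h_k)|$ are bounded by $2FV$, where $V=\frac1{NM}\sum_{n,m}|Y^{(n)}_{t_m}-b^i(X^{(n)}_{t_m})|$ is integrable. We may therefore apply \eqref{eq:noise} to the series term by term:
\begin{equation}\label{eq:sum}
\EE Z(\hat h)=\sum_{k\ge0}\frac{\EE Z(h_k)}{N^k}
\le\frac A4+\sum_{k\ge1}\frac{F^2}{N^k}+c\rho\sum_{k\ge0}\frac{2k+1}{2^k}
\le\frac A4+(2+6c)\rho .
\end{equation}
Here we used $N\ge2$, and $\frac14\|h_k\|_N^2\le F^2$ for $k\ge1$.

Now fix $f\in\calF$. Identity \eqref{eq:square} and inequality \eqref{eq:noise} for the singleton $\{f_0-f\}$ give
\begin{equation}\label{eq:oracle}
\EE[\calQ(f)-\calQ(f_0)]=\calR(f,f_0)+2\,\EE Z(f_0-f)\le\tfrac32\calR(f,f_0)+2c\rho .
\end{equation}
By definition, $\EE\calQ(\hat f)\le\Psi^{\calF}(\hat f)+\EE\calQ(f)$. We use \eqref{eq:close} and \eqref{eq:square}, and then \eqref{eq:sum} and \eqref{eq:oracle}, to obtain
\begin{align*}
A&\le\EE[\calQ(\hat f)-\calQ(f_0)]+2\,\EE Z(\hat h)+4\rho\\
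&\le\Psi^{\calF}(\hat f)+\tfrac32\calR(f,f_0)+\tfrac12A+(8+14c)\rho .
\end{align*}
Since $A$ is finite, we can subtract $A/2$ from both sides. Then \eqref{eq:close} and \eqref{eq:norm} yield
\[
\calR(\hat f,f_0)\le\EE\|h_0\|_\mu^2+4\rho\le2A+12\rho
\le4\Psi^{\calF}(\hat f)+6\calR(f,f_0)+(44+56c)\rho .
\]
It remains to take the infimum over $f$ and to note that $\kappa\le9s(L\log s+\log d+\log N)$.
\end{proof}

\begin{rem}
The terms $k\ge1$ are what keeps the bound uniform as $\Delta\to0$. One could stop at a single net of radius $\delta$ and bound $Z$ on the remainder by $\delta V$. But $\EE V$ is in general of order $\Delta^{-1/2}$, so that shortcut would add a term $s\log(1/\Delta)/N$ to the result.
\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
In the proof of \eqref{eq:noise}, take $\lambda=\varepsilon/(4C_\sigma^2)$ and use $xy\le\varepsilon x^2/4+y^2/\varepsilon$. The factor $\frac14$ becomes $\frac\varepsilon2$. In the proof of \eqref{eq:norm}, use $e^{-\varepsilon x}\le(1+\varepsilon x)^{-1}\le1-\frac{\varepsilon x}{1+\varepsilon}$ on $[0,1]$. The factor $2$ becomes $1+\varepsilon$. Both remainders keep their form, with constants that depend on $\varepsilon$. The proof of Theorem~\ref{thm:main} then gives
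\[
(1-\varepsilon)A\le\Psi^{\calF}(\hat f)+(1+\varepsilon)\calR(f,f_0)+C_\varepsilon\rho,
\qquad
\calR(\hat f,f_0)\le(1+\varepsilon)A+C_\varepsilon\rho,
\]
where $C_\varepsilon$ depends only on $\varepsilon,C_b,C_\sigma,L_b,L_\sigma$ and $T$. Combining the two inequalities proves the claim.
\end{proof}

\end{document}
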